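# The Minimax Exponent for Gaussian-Kernel Spectral Dissimilarity under High-Dimensional Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ma compare two datasets through the normalized leading eigenvalues of their kernel covariance operators, and estimate this dissimilarity at rate $N^{-1/2}$ from $N$ noiseless samples. We determine what is possible when the signals lie in an unknown subspace of $\mathbb R^p$, of fixed known dimension, and are observed in Gaussian noise with $p/N\to\varphi$. The kernel is Gaussian with fixed bandwidth $h$. The noise variances are at most $\sigma^2$ and are constant on long known blocks. The signals have principal variances at least $D>\sigma^2\sqrt\varphi$, fourth moment below a large constant, and leading kernel eigenvalues above a small constant. The minimax rate, both for estimation and for alignability testing, is $N^{-\alpha+o(1)}$, where
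$$\alpha=\min\Big\{\frac12,\ \frac{q\,h^2}{4\sigma^2}\Big\},\qquad q=\frac{D^2-\varphi\sigma^4}{D(D+\varphi\sigma^2)}.$$
Here $q$ is the limiting squared cosine between a sample and a population principal component. Thus the inconsistency of PCA changes the exponent of the rate, whatever procedure is used. The lower bound holds for distributions on smooth closed curves that depend on $N$ and have diameter $O(\sqrt{\log N})$. This order cannot be reduced: for supports of diameter $o(\sqrt{\log N})$, the rate $N^{-1/2+o(1)}$ is attainable at every bandwidth.

**Keywords:** Deconvolution; High-dimensional statistics; Kernel spectral methods; Minimax lower bounds.

## 1 Introduction

High-dimensional measurements, such as single-cell expression profiles, are often modeled as noisy observations of points on a low-dimensional manifold. A comparison of two such datasets should reflect their signals and ignore their noise. Chen and Ma (2025) propose the normalized manifold spectral dissimilarity (nMSD) for this purpose. It is the distance between the normalized principal variances of the two signal distributions, and they develop root-$N$ inference for it when the dimension is proportional to the sample size.

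To capture nonlinear structure, they also define a kernelized nMSD from the eigenvalues of a kernel covariance operator. Their estimator of this quantity converges at rate $N^{-1/2}$, but it uses samples from the distributions being compared. In the signal-plus-noise model those samples are not observed. We ask how far the kernel result can be extended to the noisy data.

Three lines of work bear on this question. The first concerns kernel spectra. The noiseless theory is well developed (Koltchinskii and Giné, 2000; Stankewitz and Wahl, 2026), and $N^{-1/2}$ is the minimax rate for kernel mean embeddings (Tolstikhin et al., 2017). El Karoui (2010), Ding and Ma (2023) and Aishima (2026) study kernel matrices under high-dimensional noise. They recover the noiseless kernel structure when the signal is large compared with the noise in a single coordinate. In the model considered here, the two are of the same order.

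The second is deconvolution in fixed dimension (Carroll and Hall, 1988; Fan, 1991). Very smooth linear functionals can be estimated under Gaussian noise at polynomial rates whose exponents depend on the noise level (Butucea and Comte, 2009). This theory is relevant when the signal subspace is known.

The third treats sample principal components as noisy copies of the latent variables, at an inflated noise level. Zhong, Su and Fan (2022), the closest precedent for our estimator, use this description to estimate a latent distribution consistently. Miolane (2017) and Zhang and Mondelli (2024) show that effective Gaussian channels govern the limiting mean squared error. These results are accurate to order $o(1)$, so they do not determine the exponent of a polynomial rate.

We identify that exponent. To our knowledge, neither a rate of estimation nor a lower bound beyond $N^{-1/2}$ was known for latent kernel eigenvalues in this regime. Under the assumptions of Section 2, our contributions are as follows.

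- We prove that no estimator of the kernelized nMSD, and no test that it vanishes, achieves an exponent larger than $\alpha$. In particular, root-$N$ inference is impossible below the critical bandwidth $h_c=\sigma\sqrt{2/q}$, even if the noise is white and known.
- We construct an estimator that attains every exponent below $\alpha$, and attains the rate $N^{-1/2}$ when $h>h_c$. It needs no prior on the signal subspace and no eigengaps.
- We show that a polynomial loss requires supports whose diameter is of order at least $\sqrt{\log N}$, which is the order used in the lower bound.

The main technical step is a total variation bound. It shows that an oscillation of the latent density at a frequency slightly above $\sqrt{q\log N}/\sigma$ can be hidden from every test. If the subspace were known, frequencies up to about $\sqrt{\log N}/\sigma$ would be visible.

Section 2 gives the model and Section 3 the results. All proofs are in the Supplement that follows.

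We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Total variation distance is $\mathrm{TV}\in[0,1]$, $W_k$ is the Wasserstein distance of order $k$, and $\mathsf n_v$ is the density of $\mathcal N(0,v)$. Constants $c,C>0$ do not depend on $N$ and may change from line to line. An $O_{\mathbb P}$ bound is *uniform* if it holds along every sequence of admissible parameters.

## 2 Noisy Signal Model, Kernel Spectral Dissimilarity, and Matrix Spectral Properties

### 2.1 Signal-plus-noise model

A dataset consists of independent observations
$$Y_i=Uz_i+\Sigma^{1/2}x_i\in\mathbb R^p,\qquad z_i\sim\rho,\quad x_i\sim\mathcal N(0,I_p),\quad i=1,\dots,N, \tag{1}$$
with $z_i$ independent of $x_i$. The matrix $U\in\mathbb R^{p\times n}$ has orthonormal columns and is unknown. So is the distribution $\rho$ on $\mathbb R^n$. The dimension $n\ge2$ is fixed and known.

**Assumption 2.1 (Regime and noise).** We have $p/N\to\varphi\in(0,\infty)$. The features are divided into known blocks, each of size at least $\sqrt N$. The matrix $\Sigma$ is diagonal, with an unknown value $\tau_k\in(0,\sigma^2]$ on block $k$. The bound $\sigma^2$ is known.

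Unlike Chen and Ma, we take the noise to be Gaussian and the blocks to be known. This restricts the upper bounds. It only strengthens the lower bound.

### 2.2 Kernelized spectral dissimilarity

Fix $h>0$ and an integer $r\ge2$. Let $K(x,y)=\exp\{-|x-y|^2/(2h^2)\}$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi$. Put
$$M_K(\rho)=\int(\phi-\bar\phi)\otimes(\phi-\bar\phi)\,d\rho,\qquad \bar\phi=\int\phi\,d\rho .$$
Let $\lambda_1(\rho)\ge\lambda_2(\rho)\ge\cdots$ be its eigenvalues. They are invariant under isometries, so they are the same for $z_i$ and $Uz_i$.

**Definition 2.1 (Chen and Ma, 2025).** The kernel profile and the kernelized nMSD are
$$\Pi(\rho)=\frac{(\lambda_1(\rho),\dots,\lambda_r(\rho))}{\lambda_1(\rho)+\dots+\lambda_r(\rho)},\qquad d_r^{(K)}(\rho,\rho')=|\Pi(\rho)-\Pi(\rho')|.$$

Feature vectors have norm one, and $\phi$ is $1/h$-Lipschitz. Hence
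$$\|M_K(\rho)-M_K(\rho')\|\le\min\{4W_1(\rho,\rho')/h,\ 6\,\mathrm{TV}(\rho,\rho')\}. \tag{2}$$

**Assumption 2.2 (Signal class).** For fixed $D>\sigma^2\sqrt\varphi$, $L<\infty$ and $\gamma>0$, the distribution $\rho$ belongs to
$$\mathcal P=\big\{\rho:\ \mathbb Ez=0,\quad \mathbb Ezz^\top\succeq DI_n,\quad \mathbb E|z|^4\le L,\quad \lambda_r(\rho)\ge\gamma\big\}.$$

The condition on $D$ says that all spikes are supercritical. We call $\rho$ a *curve distribution* if it has a smooth positive density on a smooth simple closed curve. Every curve distribution satisfies the manifold assumption of Chen and Ma.

### 2.3 Spectral properties of the sample covariance

We use the following standard facts. Write $q(D,\varphi)=(D^2-\varphi)/\{D(D+\varphi)\}$, which is increasing in $D>\sqrt\varphi$.

**Proposition 2.1** (Baik and Silverstein, 2006; Paul, 2007; Bloemendal et al., 2016). *Let $B$ have $N$ independent $\mathcal N(0,I_p+\sum_{j\le k}D_ju_ju_j^\top)$ columns, with orthonormal $u_j$, fixed $D_1>\dots>D_k>\sqrt\varphi$, and $p/N\to\varphi$. Let $(s_j,\hat u_j)$ be the ordered eigenpairs of $BB^\top/N$. Then, in probability, for $j,l\le k$,*
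$$s_j\to(1+D_j)(1+\varphi/D_j),\qquad s_{k+1}\to(1+\sqrt\varphi)^2,\qquad \langle\hat u_j,u_l\rangle^2\to q(D_j,\varphi)\mathbf 1\{j=l\}.$$
*The empirical spectral distribution converges to the Marchenko–Pastur law $F_\varphi$.*

For $D>\sqrt\varphi$, the formula for the Stieltjes transform of $F_\varphi$ gives
$$\int\frac{dF_\varphi(s)}{(1+D)(1+\varphi/D)-s}=\frac1{D+\varphi}. \tag{3}$$

## 3 Main results

Throughout,
$$q=q(D/\sigma^2,\varphi),\qquad \alpha=\min\Big\{\frac12,\frac{qh^2}{4\sigma^2}\Big\},\qquad h_c=\sigma\sqrt{2/q}.$$

### 3.1 Lower bound

Let $\mathbb P_\rho$ be the law of the dataset (1) when $\Sigma=\sigma^2I_p$ and $U$ is Haar distributed. This is the prior on $U$ used by Chen and Ma.

**Theorem 3.1 (Indistinguishable signals with different profiles).** *Let $p/N\to\varphi$ and $D>\sigma^2\sqrt\varphi$. There are $L_0,\gamma_0>0$, depending on $(D,h,n,r)$, such that the following holds for $L\ge L_0$ and $\gamma\le\gamma_0$. Suppose that either $\delta_N=N^{-\beta}$ with $\beta>qh^2/(4\sigma^2)$, or $\delta_N=o(N^{-1/2})$. Then for large $N$ there are curve distributions $\rho_N,\rho_N'\in\mathcal P$, supported in a ball of radius $O(\sqrt{\log N})$, such that*
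$$d_r^{(K)}(\rho_N,\rho_N')\ge\delta_N\qquad\text{and}\qquad \mathrm{TV}(\mathbb P_{\rho_N},\mathbb P_{\rho_N'})\to0 .$$

The construction has three ingredients. Most of the mass is Gaussian along the weakest signal direction, so that PCA extracts essentially all the information about that direction. A small atom makes one kernel eigenfunction as rough as the kernel allows. A small, wide Gaussian component carries a rapid oscillation, which changes the corresponding eigenvalue but cannot be detected in the data.

### 3.2 A matching estimator

Let $\mu=\mathcal N(0,h^{-2}I_n)$. The map $x\mapsto e^{i\langle\cdot,x\rangle}\in L^2(\mu)$ is a feature map for $K$. If $\chi$ is the characteristic function of $\rho$, the $\lambda_j(\rho)$ are therefore the eigenvalues of the operator on $L^2(\mu)$ with integral kernel
$$\mathcal T[\chi](\xi,\xi')=\chi(\xi-\xi')-\chi(\xi)\overline{\chi(\xi')}.$$

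> **Algorithm 1 (Kernel profile estimation).** Given $\eta\in(0,1/5)$, split the sample into folds $I_1,\dots,I_4$ of size $\lfloor\eta N\rfloor$ and a remainder $I_0$.
>
> **1. Equalize the noise.** Let $\hat\tau_k$ be the mean squared entry in block $k$ over fold $I_1$. In the other folds, add independent $\mathcal N(0,(\sigma^2-\hat\tau_k)_+)$ noise to every entry of block $k$.
>
> **2. Find a subspace.** Let $\hat U$ hold the top $n$ eigenvectors of $Q_0$, where $Q_k=|I_k|^{-1}\sum_{i\in I_k}Y_iY_i^\top$.
>
> **3. Calibrate.** With $H_k=(Q_k-\sigma^2I)\hat U$, set
> $$\hat G_1=\hat U^\top H_2,\qquad \hat G_2=\tfrac12(H_2^\top H_3+H_3^\top H_2),\qquad \hat\Gamma=\hat G_1\hat G_2^{-1}\hat G_1,\qquad \hat\Omega=\sigma^2\hat\Gamma^{-1}.$$
>
> **4. Deconvolve.** With $T_l=\hat\Gamma^{-1/2}\hat U^\top Y_l$, set
> $$\hat\chi(\xi)=\mathbf 1\{\xi^\top\hat\Omega\xi\le\log N\}\ \frac1{|I_4|}\sum_{l\in I_4}\exp\big(i\xi^\top T_l+\tfrac12\xi^\top\hat\Omega\xi\big).$$
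>
> **5. Normalize.** Return $\hat\Pi$, the top $r$ eigenvalues of $\mathcal T[\hat\chi]$ divided by their sum. If any step is undefined, return $(1/r,\dots,1/r)$.

**Theorem 3.2 (Upper bound).** *Let $0<\beta\le1/2$ and $\beta<qh^2/(4\sigma^2)$. For every sufficiently small fixed $\eta$, uniformly under Assumptions 2.1 and 2.2,*
$$|\hat\Pi-\Pi(\rho)|=O_{\mathbb P}(N^{-\beta}).$$

For $h<h_c$, our bound on the operator error is only $N^{-\alpha/2+o(1)}$. Weyl's inequality, which suffices in the noiseless problem, would therefore give half of the exponent. The other half comes from the boundedness of the leading eigenfunctions in the Fourier representation.

### 3.3 Dataset similarity and alignability inference

**Corollary 3.3 (Minimax exponent).** *Consider two independent datasets of size $N$ under Assumptions 2.1 and 2.2, with $L\ge L_0$ and $\gamma\le\gamma_0$. Write $d=d_r^{(K)}(\rho_1,\rho_2)$ and $\hat d=|\hat\Pi_1-\hat\Pi_2|$.*

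1. *If $\beta<\alpha$ and $\eta$ is small enough, then $\hat d-d=o_{\mathbb P}(N^{-\beta})$ uniformly. For testing $d=0$ against $d\ge N^{-\beta}$, the test that rejects when $\hat d>N^{-\beta}/2$ has both maximal error probabilities tending to zero.*
2. *If $\beta>\alpha$, the two maximal error probabilities of any test of these hypotheses sum to at least $1-o(1)$. In the worst case, any estimator of $d$ errs by at least $N^{-\beta}/2$ with probability at least $1/2-o(1)$.*
3. *If $h>h_c$, the minimax rate of estimation is exactly $N^{-1/2}$.*

**Remark 3.1 (The cost of the unknown subspace).** If $U$ is known, one can take $\hat U=U$ and $\hat\Gamma=I_n$, and the proof of Theorem 3.2 applies with $q=1$. For example, let $\sigma=\varphi=1$, $D=2$ and $h=\sqrt2$. The rate is $N^{-1/2+o(1)}$ when $U$ is known and $N^{-1/4+o(1)}$ when it is not. The linear nMSD suffers no such loss, since Step 3 of Algorithm 1 already yields the principal variances at rate $N^{-1/2}$ (Section S4). The critical bandwidth diverges as $D\downarrow\sigma^2\sqrt\varphi$.

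**Remark 3.2 (The noisy Gram matrix).** The noiseless estimator cannot simply be applied to the $Y_i$. If $\Sigma=\sigma^2I_p$, a chi-square bound gives $\min_{i\ne j}|Y_i-Y_j|^2\ge\sigma^2p$ with probability tending to one. The kernel matrix is then $I_N+o(1)$ in operator norm, and its profile tends to $(1/r,\dots,1/r)$ for every $\rho$.

### 3.4 Signals of small diameter

**Proposition 3.4.** *In addition to Assumptions 2.1 and 2.2, suppose that $\rho$ is supported in a ball of radius $R_N=o(\sqrt{\log N})$. For every $h>0$ and $\beta<1/2$, there is an estimator of $\Pi(\rho)$ with uniform error $O_{\mathbb P}(N^{-\beta})$.*

Thus the order of the radius in Theorem 3.1 is optimal. For a fixed compact manifold with supercritical spikes, the noiseless rate survives the noise up to a factor $N^{o(1)}$. We do not determine that factor. The polynomial lower bound concerns uniformity over $\mathcal P$, and the length, curvature and density bounds of its curves depend on $N$.

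# Supplementary Material

By rescaling, we assume $\sigma=1$. Sections S1–S3 prove the lower bound, and Sections S4–S5 prove the remaining results.

## S1 A least favorable family

### S1.1 The base distribution

Let $\rho_*$ have independent coordinates. The first is $\mathcal N(0,D)$, the second is uniform on $\{-\ell,0,\ell\}$, and the $j$th is $\mathcal N(0,jD)$ for $3\le j\le n$.

Split $\mathcal H=\mathcal H_+\oplus\mathcal H_-$ into functions that are even and odd in the second coordinate. If $\rho$ is invariant under reflection of that coordinate, then $M_K(\rho)$ preserves both parts. Denote its eigenvalues on them by $\lambda_j^\pm(\rho)$.

**Lemma S1.1.** *For all large $\ell$, we have $\min(\lambda_1^+,\lambda_1^-)>\max(\lambda_2^+,\lambda_2^-)$ at $\rho_*$. Moreover, the top even eigenfunction $\psi$ satisfies $\psi(0)\ne\int\psi\,d\rho_*$.*

*Proof.* Let $\mathcal K$ be the integral operator of $K$ on $L^2(\rho_*)$, and let $P$ subtract the mean. The map $\psi\mapsto f=P\psi$ identifies the eigenspaces of $M_K(\rho_*)$ and $P\mathcal KP$ for nonzero eigenvalues. It preserves parity.

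Write $L^2(\rho_*)=L^2(\mathcal G)\otimes\mathbb R^3$, where $\mathcal G$ is the law of the Gaussian coordinates. Then $\mathcal K=\mathcal K_0\otimes\mathcal K_\ell$, and $\mathcal K_\ell\to I_3/3$ as $\ell\to\infty$. The compact operator $\mathcal K_0$ has a positive kernel. Its top eigenvalue is therefore simple, with a positive eigenfunction $g_0$.

Consider the limit of $P\mathcal KP$. On $L^2(\mathcal G)\otimes\mathbf 1^\perp$ it equals $\mathcal K_0\otimes I/3$. On $L^2(\mathcal G)\otimes\mathbf 1$ it is the compression of $\mathcal K_0/3$ to mean-zero functions. That compression has norm strictly below $\|\mathcal K_0\|/3$, because $g_0$ has nonzero mean. So the top eigenvalue of the limit is isolated and has multiplicity two. Its eigenfunctions are $g_0\otimes(1,0,-1)$, which is odd, and $g_0\otimes(-1,2,-1)$, which is even. This proves the first claim.

After scaling, the top even eigenfunction $f$ converges to $g_0\otimes(-1,2,-1)$ in $L^2$. Hence $\langle1,\mathcal Kf\rangle\to0$, and
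$$\lambda_1^+f(0)=\int K(0,y)f(y)\,\rho_*(dy)-\langle1,\mathcal Kf\rangle\ \longrightarrow\ \frac23\int e^{-|y|^2/(2h^2)}g_0(y)\,\mathcal G(dy)>0.\qquad\square$$

Fix such an $\ell$ with $2\ell^2/3\ge3D$. Set
$$L_0=2\int|z|^4d\rho_*,\qquad \gamma_0=\lambda_r(\rho_*)/2.$$
We have $\gamma_0>0$ because $K$ is strictly positive definite and $\rho_*$ has infinite support.

### S1.2 The perturbation

For $V\ge6D$, $\omega>0$ and $|\theta|\le1/4$, define a probability measure on the first coordinate axis by
$$\nu_\theta(dt)=\big\{1+\theta(\cos\omega t-e^{-V\omega^2/2})\big\}\,\mathsf n_V(t)\,dt .$$
Oscillating perturbations are standard in deconvolution (Fan, 1991). Put
$$\rho_\theta=(1-2\epsilon)\rho_*+\epsilon\,\delta_0+\epsilon\,\nu_\theta .$$
This distribution is centered and has diagonal covariance. The factor in braces lies in $[1/2,3/2]$, so the first variance is at least $(1-2\epsilon)D+\epsilon V/2\ge(1+\epsilon)D$. For fixed $V$ and small $\epsilon$, using (2), we thus have
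$$\mathbb Ezz^\top\succeq(1+\epsilon)DI_n,\qquad \mathbb E|z|^4\le\tfrac34L_0,\qquad \lambda_r(\rho_\theta)\ge\tfrac32\gamma_0 . \tag{S1}$$

**Lemma S1.2 (Separation of profiles).** *Fix $V\ge6D$. There are $\epsilon_0,c,C>0$ with the following property. If $\epsilon\le\epsilon_0$ and $\omega^2\ge C\log(1/\epsilon)$, then for each value of $|\theta|\le1/4$ and a suitable sign of $\theta$,*
$$d_r^{(K)}(\rho_0,\rho_\theta)\ge c\,|\theta|\,\epsilon^3e^{-h^2\omega^2/4}.$$

*Proof.* Let $\psi$ be the top even unit eigenfunction of $M_K(\rho_0)$. Put $\lambda=\lambda_1^+(\rho_0)$ and $f=\psi-\int\psi\,d\rho_0$, so that $|f|\le2$. Choose $\epsilon_0$ small. By (2), the gaps in Lemma S1.1 then persist uniformly at all $\rho_\theta$, and both $\lambda$ and $|f(0)|$ are bounded away from zero.

Write $\mathsf e(k)=\exp\{-\omega^2/(2k)\}$, which increases with $k$, and let $k_0=2/h^2+1/V$.

**Step 1: Linearization.** Let $\Delta=\rho_\theta-\rho_0$, $\phi_\Delta=\int\phi\,d\Delta$ and $\bar\phi=\int\phi\,d\rho_0$. Then
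$$E:=M_K(\rho_\theta)-M_K(\rho_0)=\int(\phi-\bar\phi)^{\otimes2}\,d\Delta-\phi_\Delta^{\otimes2}.$$
Since $\Delta$ is supported on the first axis, $E$ vanishes on $\mathcal H_-$. So $\lambda_1^-$ does not depend on $\theta$.

The Fourier transform of $\Delta$ along that axis is
$$\hat\Delta(\xi)=\epsilon\theta\,e^{-V(\omega^2+\xi^2)/2}\{\cosh(V\omega\xi)-1\},\qquad\text{so}\qquad |\hat\Delta(\xi)|\le|\theta|e^{-V(|\xi|-\omega)^2/2}.$$
The squared Hilbert–Schmidt norm of $\int\phi^{\otimes2}d\Delta$ equals $\int|\hat\Delta|^2\mathsf n_{2/h^2}$, and $\|\phi_\Delta\|_{\mathcal H}^2=\int|\hat\Delta|^2\mathsf n_{1/h^2}$. By Gaussian integration, both are at most $2\theta^2\mathsf e(2/h^2+1/(2V))$. The second-order perturbation bound for a simple eigenvalue gives
$$\lambda_1^+(\rho_\theta)-\lambda=\int f^2d\Delta+O\Big(\theta^2\,\mathsf e\big(\tfrac2{h^2}+\tfrac1{2V}\big)\Big). \tag{S2}$$

**Step 2: The atom gives the roughest part of $f$.** The eigenvalue equation reads
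$$\lambda\psi(x)=\int K(x,y)f(y)\,\rho_0(dy).$$
It shows that $f$ is entire in its first argument, with $|f(x+ibe_1)|\le Ce^{b^2/(2h^2)}$ for real $x$ and $b$. Separating the three components of $\rho_0$ in the same equation gives
$$f(te_1)=A_0e^{-t^2/(2h^2)}+R(t),\qquad A_0=\epsilon f(0)/\lambda .$$
Here $R$ is a bounded constant plus two terms of the form
$$\int e^{-(t-s)^2/(2h^2)}F(s)\,\mathsf n_v(s)\,ds,\qquad v\in\{D,V\},$$
where $F$ is entire and $|F(s+ib)|\le Ce^{b^2/(2h^2)}$.

To bound $R(t+ib)$, move the contour to $\operatorname{Im}s=\vartheta b$. This gives
$$|R(t+ib)|\le Ce^{k'b^2/2},\qquad k'=\frac{(1-\vartheta)^2}{h^2}+\vartheta^2\Big(\frac1{h^2}+\frac1D\Big).$$
For a small fixed $\vartheta>0$, we have $k'<1/h^2$. Therefore
$$f(te_1)^2=A_0^2e^{-t^2/h^2}+R_2(t),\qquad |R_2(t+ib)|\le Ce^{(k'+h^{-2})b^2/2}.$$

**Step 3: The response to the oscillation.** Let $k''=k'+1/h^2+1/V<k_0$. Moving the contour to $\operatorname{Im}t=\omega/k''$ gives
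$$\Big|\int R_2(t)e^{i\omega t}\mathsf n_V(t)\,dt\Big|\le C\,\mathsf e(k'').$$
Also,
$$\int e^{-t^2/h^2}\cos(\omega t)\,\mathsf n_V(t)\,dt=(Vk_0)^{-1/2}\,\mathsf e(k_0),\qquad e^{-V\omega^2/2}=\mathsf e(1/V).$$
Substituting in (S2), we obtain, for some fixed $k_1<k_0$,
$$\lambda_1^+(\rho_\theta)-\lambda=\theta\big\{\epsilon A_0^2(Vk_0)^{-1/2}\,\mathsf e(k_0)+O(\mathsf e(k_1))\big\}.$$
If $\omega^2\ge C\log(1/\epsilon)$ with $C$ large, the expression in braces is at least $c\epsilon^3\mathsf e(k_0)\ge c\epsilon^3e^{-h^2\omega^2/4}$.

Choose the sign of $\theta$ so that $\lambda_1^+$ moves away from $\lambda_1^-$. These are the two largest eigenvalues. Hence $\lambda_2/\lambda_1=\Pi_2/\Pi_1$ decreases by at least $c|\theta|\epsilon^3e^{-h^2\omega^2/4}$. Since $\Pi_1\ge1/r$ and $\Pi_2\le\Pi_1$, this ratio is a $2r$-Lipschitz function of the profile. $\square$

## S2 The oscillation cannot be detected

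**Proposition S2.1.** *Fix $a>q$, and let $\epsilon=1/\log N$ and $\omega^2=a\log N$. For every sufficiently large fixed $V$, we have $\mathrm{TV}(\mathbb P_{\rho_0},\mathbb P_{\rho_\theta})\to0$ uniformly in $|\theta|\le1/4$.*

*Proof.* Take $V\ge6D$ so large that
$$\frac{aq}{(q+5/(4V))^2}>1\qquad\text{and}\qquad aV>2. \tag{S3}$$
Let $\theta=\theta_N$ be any admissible sequence.

**Step 0: Reduction to one direction.** Let the last $n-1$ columns of $U$ be the last $n-1$ coordinate vectors. Let its first column $u$ be uniform on the unit sphere of the remaining $p'=p-n+1$ coordinates. An independent Haar rotation of the data turns this prior into the Haar prior and cannot increase total variation. So it suffices to treat this prior.

Reveal which of the three mixture components generated each observation. The labels, the last $n-1$ coordinates, and the observations from the atom have the same law under both hypotheses. Given the labels, these data are independent of the rest, which consists of two parts:

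- a matrix $B$ whose $N_0$ columns are, given $u$, independent $\mathcal N(0,I_{p'}+Duu^\top)$ vectors;
- $m$ observations $uz_i+x_i$, where from now on $z=(z_1,\dots,z_m)\sim\nu_\theta^{\otimes m}$.

With probability tending to one, $N_0\ge(1-4\epsilon)N$ and $\epsilon N/2\le m\le2\epsilon N$. Fix any sequence of such counts. In particular, $m\to\infty$ and $m=o(N)$.

Put $y=|z|^2$, $y_0=mV$ and $t=y-y_0$. We have $\mathbb Ez_i^2=V-\theta V^2\omega^2e^{-V\omega^2/2}$, and the fourth moments are bounded. By (S3), $t=O_{\mathbb P}(\sqrt m)$ under both hypotheses.

**Step 1: The posterior of $u$ given $B$.** Let $(s_j,\hat u_j)$ be the eigenpairs of $BB^\top/N_0$. Write $u_1=\langle u,\hat u_1\rangle$ and $w=(\langle u,\hat u_j\rangle)_{j\ge2}$. The posterior density on the sphere is proportional to $\exp\{\frac D{2(1+D)}u^\top BB^\top u\}$. Reveal the sign of $u_1$, and orient $\hat u_1$ so that this sign is positive. On the unit ball, $w$ then has density proportional to
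$$(1-|w|^2)^{-1/2}\exp\Big(-\sum_{j\ge2}\frac{w_j^2}{2c_j}\Big),\qquad c_j=\frac{1+D}{DN_0(s_1-s_j)} .$$
By Proposition 2.1 and (3), we have $\max_jc_j\le C/N$ with probability tending to one, and, in probability,
$$\kappa:=\sum_{j\ge2}c_j\to\frac{\varphi(1+D)}{D(D+\varphi)}=1-q,\qquad |w|^2\to1-q .$$

Choose $\eta_N\to0$ slowly, with $\eta_N\ge N^{-1/4}$. With probability tending to one, $B$ has three properties:

- $\max_j c_j\le C/N$;
- $|\kappa-(1-q)|\le\eta_N$;
- the shell $\{w:\big||w|^2-(1-q)\big|\le2\eta_N\}$ has posterior mass at least $1-\eta_N$.

The law of $B$ does not depend on $\theta$, so we may fix any sequence of such matrices.

Under $\mathcal N(0,\operatorname{diag}(c_j))$, the variable $|w|^2$ has mean $\kappa$ and variance $O(1/N)$. The shell therefore has mass $1-o(1)$ under this law too. On the shell, the two densities are proportional up to a factor $1+o(1)$. Hence we may take $w\sim\mathcal N(0,\operatorname{diag}(c_j))$ and $u_1=(1-|w|^2)_+^{1/2}$, at a cost of $o(1)$ in total variation.

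Let $q_N=1-\kappa\to q$. Then $|u_1-\sqrt{q_N}|\,|z|=O_{\mathbb P}(\sqrt{m/N})$. Replacing $u_1$ by $\sqrt{q_N}$ shifts a standard Gaussian vector by this amount, and so costs another $o(1)$.

In the basis $(\hat u_j)$, the matrix of the remaining $m$ observations now has rows
$$W=\sqrt{q_N}\,z+x^{(1)},\qquad X_j=w_jz+x^{(j)}\quad(j\ge2),$$
where the $x^{(j)}\sim\mathcal N(0,I_m)$ are independent of each other and of $(z,w)$. Let $P_\theta$ and $E_\theta$ refer to this model.

**Step 2: A quadratic approximation of the likelihood.** Given $z$, the $X_j$ are independent $\mathcal N(0,I_m+c_jzz^\top)$ vectors. Their log-density relative to the standard Gaussian law is
$$\Lambda=\frac12\sum_j\Big\{\frac{c_j\langle X_j,z\rangle^2}{1+c_jy}-\log(1+c_jy)\Big\}.$$
Put $a_j=c_j/(1+c_jy_0)$, and define
$$J=\sum_ja_jX_jX_j^\top-\kappa I_m,\qquad b=\frac12\sum_j\{c_jy_0-\log(1+c_jy_0)\},\qquad \Upsilon=\frac12z^\top Jz+b-\Lambda .$$
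Note that $b=O(m^2/N)=o(m)$. Let $\zeta=1/(4V)$ and $\mathcal E=\{\|J\|<\zeta\}$. We claim that
$$\Upsilon\to0\ \text{ and }\ \|J\|\to0\ \text{ in probability under }P_0\text{ and }P_\theta,\qquad E_0\big|e^{\Upsilon}\mathbf 1_{\mathcal E}-1\big|\to0. \tag{S4}$$

For the first claim, write $\langle X_j,z\rangle^2=y(1+c_jy)Z_j$. Given $z$, the $Z_j$ are independent $\chi_1^2$ variables. The identities $1+c_jy=(1+c_jy_0)(1+a_jt)$ and $c_j=a_j+a_jc_jy_0$ give
$$2\Upsilon=yt\sum_ja_jc_j(Z_j-1)+t^2\sum_ja_jc_j+\sum_j\{\log(1+a_jt)-a_jt\}. \tag{S5}$$
The first term is $O_{\mathbb P}((m/N)^{3/2})$, and the other two are $O_{\mathbb P}(m/N)$.

For the second claim, Bernstein's inequality and a $1/4$-net of the unit sphere show that
$$\Big\|\sum_ja_jx^{(j)}x^{(j)\top}-\sum_ja_jI_m\Big\|>s$$
has probability at most $2\cdot9^me^{-cNs^2}$ for $s\le1$. This tends to zero for fixed $s$. The signal part satisfies $\|\operatorname{diag}(a_j)^{1/2}wz^\top\|=O_{\mathbb P}(\sqrt{m/N})$, and $\kappa-\sum_j a_j=O(m/N)$. Thus $\|J\|\to0$.

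For the third claim, the nonnegative variable $e^\Upsilon\mathbf 1_{\mathcal E}$ tends to one in probability. It therefore suffices to show $\limsup E_0[e^\Upsilon;\mathcal E]\le1$. We split according to the size of $y$.

On $\{y\le8Vm\}$, the coefficients $yta_jc_j$ tend to zero uniformly, and the last sum in (S5) is nonpositive. The bound $\mathbb Ee^{s(Z_j-1)}\le e^{2s^2}$, valid for $|s|\le1/4$, gives $E_0[e^\Upsilon\mid z]\le e^{Ct^2/N}$. Also $P_0(|t|>s)\le2e^{-cs^2/m}$ for $s\le8Vm$. Since $m=o(N)$, it follows that $E_0[e^\Upsilon;\,y\le8Vm]\le1+o(1)$.

On $\mathcal E$ we have $\Upsilon+\Lambda\le b+y/(8V)$. Integrating $X$ against the standard Gaussian law gives
$$E_0[e^\Upsilon;\,\mathcal E,\ y>8Vm]\le e^bE_0[e^{y/(8V)};\,y>8Vm]\le e^{b-m}E_0e^{y/(4V)}=e^{b-m}2^{m/2}\to0 .$$
This proves (S4).

**Step 3: Decoupling the latent variables.** We use the Gaussian decomposition of a quadratic interaction employed by Bauerschmidt and Bodineau (2019), here in the form of an extra observation. On $\mathcal E$, the matrix $J_\zeta=J+\zeta I_m$ is positive definite. Using fresh randomness, draw
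$$g\sim\mathcal N(J_\zeta z,\,J_\zeta)$$
and reveal it. Off $\mathcal E$, set $g=0$.

As a function of $z$, the density of $g$ is proportional to $\exp(g^\top z-z^\top J_\zeta z/2)$. This cancels the interaction $z^\top Jz/2$ in $\Lambda+\Upsilon$. Define
$$v=(q_N+\zeta+1/V)^{-1},\qquad \bar z=v(\sqrt{q_N}\,W+g).$$
On $\mathcal E$, the joint density of $(z,W,X,g)$ under $P_\theta$, multiplied by $e^\Upsilon$, equals
$$\Psi(W,X,g)\prod_{i=1}^m\big\{1+\theta(\cos\omega z_i-e^{-V\omega^2/2})\big\}\,\mathsf n_v(z_i-\bar z_i),$$
where $\Psi$ depends on neither $z$ nor $\theta$. Now integrate over $z$. For every event $\mathcal A\subset\mathcal E$ determined by $(W,X,g)$, we obtain the exact identity
$$E_\theta[e^\Upsilon;\mathcal A]=E_0[e^\Upsilon\mathcal L;\mathcal A],\qquad \mathcal L=\prod_{i=1}^m\big\{1+\theta(e^{-v\omega^2/2}\cos\omega\bar z_i-e^{-V\omega^2/2})\big\}. \tag{S6}$$

**Step 4: Conclusion.** Let $S=e^{-v\omega^2/2}\sum_i\cos\omega\bar z_i$. Then $\log\mathcal L\le|S|+mN^{-aV/2}$.

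The noise $x^{(1)}$ is independent of $(z,X,g)$. Given these variables, the $\bar z_i$ are thus independent Gaussians with variance $v^2q_N\le v$. Both the conditional variance of $S$ and the absolute value of its conditional mean are therefore at most
$$me^{-v^2q_N\omega^2}=mN^{-av^2q_N}.$$
This tends to zero by (S3). Hence $P_\theta(\mathcal L\le e^s)\to1$ for every $s>0$.

For any event $\mathcal A$ determined by $(W,X,g)$, (S4) and (S6) now give
$$
\begin{aligned}
P_\theta(\mathcal A)&\le e^{s}E_\theta[e^\Upsilon;\,\mathcal A\cap\mathcal E,\ \mathcal L\le e^s]+o(1)\\
&\le e^{2s}E_0[e^\Upsilon;\,\mathcal A\cap\mathcal E]+o(1)\ \le\ e^{2s}P_0(\mathcal A)+o(1).
\end{aligned}
$$
The error terms do not depend on $\mathcal A$. Let $N\to\infty$ and then $s\downarrow0$. $\square$

## S3 Proof of Theorem 3.1

We first find $\rho_0,\rho_\theta$ with dissimilarity at least $2\delta_N$ and $\mathrm{TV}(\mathbb P_{\rho_0},\mathbb P_{\rho_\theta})\to0$.

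Suppose that $\delta_N=o(N^{-1/2})$. We may assume $\delta_N\ge1/N$. Fix $V$, $\epsilon$ and $\omega$ satisfying (S1) and Lemma S1.2, and take $|\theta|=C\delta_N$ with $C$ large. The lemma gives the separation. The chi-square divergence of $\rho_\theta$ from $\rho_0$ is at most $4\theta^2=o(1/N)$, so even the noiseless samples are indistinguishable.

Otherwise $\delta_N=N^{-\beta}$ with $qh^2/4<\beta\le1/2$. Choose $a\in(q,4\beta/h^2)$ and $|\theta|=1/4$, with $V,\epsilon,\omega$ as in Proposition S2.1. That proposition gives indistinguishability. For large $N$, Lemma S1.2 gives
$$d_r^{(K)}(\rho_0,\rho_\theta)\ge c(\log N)^{-3}N^{-ah^2/4}\ge2\delta_N .$$

It remains to pass to curves. Both distributions have Gaussian tails, uniformly in $N$. Apply the following operations to each of them.

1. Move the mass outside a ball of radius $C\sqrt{\log N}$ to the origin, and round the rest to a fine finite grid.
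2. Pass a smooth simple closed curve through the grid points, inside a ball of twice the radius. This is possible because $n\ge2$.
3. Spread each atom smoothly over a short arc, and mix in a small multiple of normalized arc length.
4. Translate so that the mean is zero.

For $C$ large, the resulting curve distribution can be placed within $N^{-2}$ of the original in $W_4$. By (S1) and (2), it belongs to $\mathcal P$ for large $N$, and its profile differs by $O(N^{-2})$. Finally, coupling the latent samples gives $\mathrm{TV}(\mathbb P_\rho,\mathbb P_{\rho'})\le\sqrt N\,W_2(\rho,\rho')$. The laws of the data therefore change by $o(1)$. $\square$

## S4 Proof of Theorem 3.2

We begin with a quadratic residual bound, in the spirit of Mathias (1998).

**Lemma S4.1.** *Let $\mathcal T$ be a positive semidefinite integral operator on $L^2(\mu)$ whose kernel is bounded by one in modulus, and suppose $\lambda_j(\mathcal T)\ge\gamma$. Let $E$ be a Hermitian Hilbert–Schmidt operator with $\|E\|\le\gamma/8$. Then*
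$$|\lambda_j(\mathcal T+E)-\lambda_j(\mathcal T)|\le\frac4{\gamma^2}\iint|E(\xi,\xi')|\,d\mu\,d\mu+\frac4\gamma\|E\|^2 .$$

*Proof.* Call the two terms on the right $e_1$ and $e_2$. Let $P$ be the spectral projection of $\mathcal T$ onto $[\gamma/2,\infty)$. A unit vector in its range has the form $f=\mathcal Tg$ with $\|g\|_{L^2}\le2/\gamma$. Hence $\|f\|_\infty\le2/\gamma$, and so $\|PEP\|\le e_1$. Compression to the range of $P$ gives $\lambda_j(\mathcal T+E)\ge\lambda_j(\mathcal T)-e_1$.

For the other direction, use
$$2|\langle Pf,EP^\perp f\rangle|\le e_2\|Pf\|_{L^2}^2+\tfrac\gamma4\|P^\perp f\|_{L^2}^2.$$
It yields $\mathcal T+E\preceq\mathcal TP+(e_1+e_2)P+\frac{7\gamma}8P^\perp$. The $j$th eigenvalue of the right side is $\lambda_j(\mathcal T)+e_1+e_2$. $\square$

Let $q_\eta=q(D,\varphi/(1-4\eta))$. Choose $\eta$ and $a$ so that $4\beta/h^2<a<q_\eta$. We work along an arbitrary sequence of admissible parameters, and write $M=\mathbb Ezz^\top$ and $A=\hat U^\top U$.

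**Step 1: Noise.** For a block of size $p_k\ge\sqrt N$, the estimator $\hat\tau_k$ has bias at most $\sqrt L/p_k$ and variance at most $C/(Np_k)$. There are at most $p/\sqrt N$ blocks, so the variances sum to $O(1/N)$. Given fold $I_1$, the modified observations follow (1) with a noise covariance $\Sigma'$ satisfying
$$\|\Sigma'-I\|\le\max_k|\hat\tau_k-\tau_k|=O_{\mathbb P}(N^{-1/2}).$$

**Step 2: Subspace.** We show that $AA^\top\succeq(q_\eta-o_{\mathbb P}(1))I_n$. By passing to subsequences, assume $M\to M_\infty$.

Let $Y=UZ+\Sigma'^{1/2}X$ be the data matrix of fold $I_0$, and put $N_0=|I_0|$. The fourth moment bound gives $ZZ^\top/N_0\to M_\infty$ in probability. Write $Z=(ZZ^\top)^{1/2}O$, where $O$ has orthonormal rows.

Choose $M'\succeq DI_n$ with distinct eigenvalues and $\|M'^{1/2}-M_\infty^{1/2}\|\le s$. Let $G$ be an independent matrix with $N_0$ independent $\mathcal N(0,M')$ columns, and set
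$$Y'=U(GG^\top)^{1/2}O+X .$$
The law of $X$ is invariant under right rotations. So $Y'Y'^\top$ has the same law as in the Gaussian model of Proposition 2.1. Moreover, $\|Y-Y'\|/\sqrt{N_0}\le s+o_{\mathbb P}(1)$.

Let $P'$ be the top-$n$ spectral projection of $Y'Y'^\top/N_0$. Proposition 2.1 gives $U^\top P'U\succeq(q_\eta-o_{\mathbb P}(1))I_n$. It also gives a gap after the $n$th eigenvalue that is bounded below independently of $s$. By the Davis–Kahan theorem, $\|\hat U\hat U^\top-P'\|\le Cs+o_{\mathbb P}(1)$. The claim follows because $s$ is arbitrary and $A$ is square.

**Step 3: Calibration.** As in Kong and Valiant (2017), independent observations are used to estimate a power of the covariance. Given $I_0$ and $I_1$, the matrices $H_2$ and $H_3$ are independent, with mean $UMA^\top+(\Sigma'-I)\hat U$.

Since $\sup_{|e|=1}\mathbb E\langle e,Y_i\rangle^4\le C$, each centered column of $H_k$ has covariance at most $(C/N)I_p$. Its inner product with a fixed bounded vector is thus $O_{\mathbb P}(N^{-1/2})$. The inner product of two centered columns from different folds has variance at most $p(C/N)^2=O(1/N)$. Therefore
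$$\hat G_1=AMA^\top+O_{\mathbb P}(N^{-1/2}),\qquad \hat G_2=AM^2A^\top+O_{\mathbb P}(N^{-1/2}),\qquad \hat\Gamma=AA^\top+O_{\mathbb P}(N^{-1/2}).$$
In particular, the eigenvalues of $\hat G_1^{-1/2}\hat G_2\hat G_1^{-1/2}$ estimate those of $M$ at rate $N^{-1/2}$, as claimed in Remark 3.1.

It follows that $\hat\Gamma^{-1/2}A$ is within $O_{\mathbb P}(N^{-1/2})$ of an orthogonal matrix. Condition on $I_0,\dots,I_3$. Let $\tilde\rho$ be the law of $\hat\Gamma^{-1/2}Az$, and let $\chi$ be its characteristic function. By (2),
$$\lambda_j(\tilde\rho)=\lambda_j(\rho)+O_{\mathbb P}(N^{-1/2}). \tag{S7}$$
The $T_l$ are independent draws from $\tilde\rho*\mathcal N(0,\Omega)$, where $\Omega=\hat\Gamma^{-1/2}\hat U^\top\Sigma'\hat U\hat\Gamma^{-1/2}$. For large $N$, outside an event of arbitrarily small probability,
$$\tfrac12I_n\preceq\hat\Omega\preceq a^{-1}I_n,\qquad \|\Omega-\hat\Omega\|\le CN^{-1/2},\qquad \lambda_r(\tilde\rho)\ge\gamma/2. \tag{S8}$$
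We assume (S8) below.

**Step 4: Deconvolution.** Let $e=\hat\chi-\chi$. Inside the cutoff, $|\xi|^2\le2\log N$. There the bias of $\hat\chi(\xi)$ is at most $C|\xi|^2N^{-1/2}$, and its variance is at most $Ce^{\xi^\top\hat\Omega\xi}/N$. Outside the cutoff, $|e|\le1$. Hence
$$\big(\mathbb E|e(\xi)|^2\big)^{1/2}\le C\min\big\{1,\ N^{-1/2}e^{|\xi|^2/(2a)}\big\}+C|\xi|^2N^{-1/2}.$$
Since $\beta\le1/2$, we have $\min(1,x)^2\le\min(1,x)\le x^{2\beta}$. Thus
$$\mathbb E|e(\xi)|+\mathbb E|e(\xi)|^2\le CN^{-\beta}e^{\beta|\xi|^2/a}.$$
The law $\mu_2=\mathcal N(0,2h^{-2}I_n)$ of $\xi-\xi'$ has density proportional to $e^{-h^2|\xi|^2/4}$. Because $\beta/a<h^2/4$, the last bound is integrable against both $\mu_2$ and $\mu$.

The operator $E=\mathcal T[\hat\chi]-\mathcal T[\chi]$ is Hermitian, with kernel
$$e(\xi-\xi')-e(\xi)\overline{\chi(\xi')}-\chi(\xi)\overline{e(\xi')}-e(\xi)\overline{e(\xi')} .$$
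Therefore $\iint|E|\,d\mu\,d\mu$ and $\iint|E|^2d\mu\,d\mu$ are both $O_{\mathbb P}(N^{-\beta})$. The second integral bounds $\|E\|^2$.

The kernel of $\mathcal T[\chi]$ is the covariance of two variables of modulus one, so it is bounded by one. Lemma S4.1 and (S7) show that the top $r$ eigenvalues are estimated with error $O_{\mathbb P}(N^{-\beta})$. The true eigenvalues sum to at least $r\gamma$, so normalization preserves this rate. $\square$

## S5 Proofs of Corollary 3.3 and Proposition 3.4

*Proof of Corollary 3.3.* Part 1 follows from Theorem 3.2 with a positive exponent in $(\beta,\alpha)$.

For part 2, take the distributions of Theorem 3.1 and compare the pairs $(\rho_N,\rho_N)$ and $(\rho_N',\rho_N)$, with independent Haar subspaces. Their dissimilarities are $0$ and at least $N^{-\beta}$, while the joint laws of the data are $o(1)$ apart in total variation. A maximum over subspaces dominates the Haar average. The two-point argument gives both conclusions.

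Part 3 follows from Theorem 3.2 with $\beta=1/2$, together with the same argument for an arbitrary $\delta_N=o(N^{-1/2})$. $\square$

*Proof of Proposition 3.4.* We use Hermite moment estimators, as in Wu and Yang (2020). Fix $\eta$ and $a$ with $0<a<q_\eta$. Let $k=\lceil s\log N\rceil$ for a small $s>0$. In Step 4 of Algorithm 1, remove the cutoff and replace each exponential by the terms of degree less than $k$ in its Taylor series in $\xi$. Steps 1–3 of Section S4 are unchanged, so we may assume (S8). Since $\rho$ is centered, $\tilde\rho$ is supported within distance $CR_N$ of the origin.

Suppose that $F$ is entire on $\mathbb C^n$ and $|F(\xi)|\le e^{R|\xi|+C|\xi|^2}$. Let $F_j$ be its homogeneous part of degree $j\ge1$. Cauchy's estimate at radius $\sqrt j$, together with $\int|\xi|^{2j}d\mu_2\le(Cj)^j$, gives
$$\|F_j\|_{L^2(\mu_2)}\le e^{R\sqrt j+Cj}.$$
We bound the three parts of $\hat\chi-\chi$ in $L^2(\mu_2)$.

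- *Sampling error.* Apply the estimate to each exponential, with $R=|T_l|$. Since $\mathbb Ee^{2|T_l|\sqrt j}\le e^{CR_N\sqrt j+Cj}$, this part is $O_{\mathbb P}(N^{-1/2}ke^{CR_N\sqrt k+Ck})$.
- *Error in the noise covariance.* This part is a Taylor polynomial of $\chi(\xi)\{e^{\xi^\top(\hat\Omega-\Omega)\xi/2}-1\}$. That function is $O(N^{-1/2}e^{CR_N|\xi|+|\xi|^2})$ on $\mathbb C^n$, so the same bound holds.
- *Truncation error.* The Taylor remainder of $\chi$ is at most $(CR_N|\xi|)^k/k!$ for real $\xi$. Its norm is at most $(CR_N/\sqrt k)^k$, which is below $1/N$ for large $N$.

Since $R_N\sqrt k=o(\log N)$, the total is $O_{\mathbb P}(N^{-1/2+Cs+o(1)})$, with $C$ independent of $s$. As $\mu\le2^{n/2}\mu_2$, for small $s$ the same bound holds for the Hilbert–Schmidt norm of $\mathcal T[\hat\chi]-\mathcal T[\chi]$. Choose $s$ with $Cs<1/2-\beta$, and apply Weyl's inequality and (S7). $\square$
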